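\documentclass[draftclsnofoot,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Error Bound for\\ System Identification by Carleman Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the trajectory error bound of Abudia, Rosenfeld, and Kamalapurkar for linear models identified by Carleman lifting. The vector field is assumed to vanish at the origin and to have Maclaurin coefficients of order $R^{-n}$ in degree $n$, and the trajectory is assumed to stay in a cube of radius $M<R$. The original proof imports a truncation estimate for Carleman linearization. Here, the entire bound follows from one geometric series and the monotonicity of one weighted norm of an adjoint solution. The argument also lowers the base of the exponential term and relaxes the requirement $M<R/e$. Two constants in the printed statement need correction: the norm of the transition matrix must be maximized over the whole time interval, and the rate constant must dominate the coefficients of the vector field. Counterexamples show that the bound can fail without either correction.
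\end{abstract}

\section{Introduction}\label{sec:intro}

A model identified from data is most useful when its prediction error can be certified. Carleman linearization \cite{carleman} offers a route to such a certificate, since the monomials of the state of an analytic system obey an infinite linear system. In \cite{abudia}, the monomials of degree at most $N$ are retained and a linear model for them is fitted by least squares. The main result, \cite[Theorem 1]{abudia}, bounds the prediction error by $D\mu^N+t\overline B\,\overline z\,\overline A$, where the first term accounts for truncation and the second for identification.

The second term comes from variation of constants. The difficulty lies in the first, which \cite{abudia} quotes from Amini, Sun, and Motee \cite{amini21}. The established argument for analytic systems (see \cite{amini22}, and \cite{chen,motee} for adaptations) splits the truncation error into $N$ blocks by degree and estimates the transition matrix of each diagonal block. It then resolves a chain of $N$ integral inequalities by induction and applies Stirling's formula. For polynomial systems, Forets and Pouly \cite{forets} use nested integrals or generating functions after a reduction to quadratic form, and Boreale and Collodi \cite{boreale} use a Dyson expansion. The truncated solution can also be viewed as a Taylor polynomial in the amplitude of the initial state \cite{das}.

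In this paper, the degrees are treated all at once. One row of the transition matrix is measured in a norm that gives weight $\rho^k$ to degree $k$, and the radius $\rho$ is moved just fast enough to make this norm monotone. The bound then follows from a single integration. A moving radius is a classical device, found in Cauchy's method of majorants, in abstract Cauchy--Kovalevskaya theorems \cite{nirenberg}, and in analyticity estimates for fluid equations \cite{foias}. Scalar majorants appear in Carleman error analysis in \cite{forets,wu}. The closest starting point is that of \cite{boreale}, where the error is also written as the integral of an adjoint row against the discarded terms. The contribution here is to estimate that row by monotonicity, with no expansion or induction.

The result holds for analytic, possibly time-varying systems under Assumptions \ref{as:1}--\ref{as:3} below. These are weaker than the hypotheses of \cite{abudia}, except that its constant $C_0$ is required to satisfy \eqref{eq:C0}, as the value $C_0=C/R$ always does. In addition, $\overline B$ is a maximum over the whole time interval, whereas \cite{abudia} uses only the endpoints. These corrections are needed: the printed inequality is false for some of the constants and horizons that \cite{abudia} permits. The endpoint formula is recovered for time-invariant systems, in the infinity norm, on sufficiently short horizons.

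Sections \ref{sec:problem} and \ref{sec:lifting} set up the system and its lifting. Section \ref{sec:error} contains the theorem and its proof, and Section \ref{sec:order} makes the bound computable for time-invariant systems. The counterexamples are in Section \ref{sec:examples}, followed by a discussion in Section \ref{sec:discussion} and conclusions in Section \ref{sec:conclusion}.

\section{Problem Statement}\label{sec:problem}

Let $\mathbf f:\mathbb R_+\times\mathbb R^d\to\mathbb R^d$ be real analytic with $\mathbf f(t,0)=0$, and let $x$ solve
\begin{equation}\label{eq:system}
\dot x=\mathbf f(t,x).
\end{equation}
The task is to bound, on an interval $[0,\tau^*]$, the distance between $x$ and its prediction by a lifted linear model. As in \cite[Section II]{abudia}, this distance is measured in the infinity norm. For a multi-index $\alpha\in\mathbb Z_+^d$, write $x^\alpha=x_1^{\alpha_1}\cdots x_d^{\alpha_d}$ and $|\alpha|=\alpha_1+\dots+\alpha_d$.

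\begin{assumption}\label{as:1}
The vector field has the expansion $\mathbf f(t,x)=\sum_{|\alpha|\ge1}\mathbf f_\alpha(t)x^\alpha$.
\end{assumption}

\begin{assumption}\label{as:2}
There are $C,R>0$ such that $\sum_{|\alpha|=n}\|\mathbf f_\alpha(t)\|_\infty\le CR^{-n}$ for all $n\ge1$ and $t\ge0$.
\end{assumption}

Let $f_{j,\alpha}$ be the $j$th component of $\mathbf f_\alpha$. Throughout, $C_0\in(0,C/R]$ is any constant such that
\begin{equation}\label{eq:C0}
\sum_{|\alpha|=n}|f_{j,\alpha}(t)|\le C_0R^{1-n},\qquad 1\le j\le d,\quad n\ge1,\quad t\ge0.
\end{equation}
By Assumption \ref{as:2}, the choice $C_0=C/R$ is always available.

\section{Carleman Lifting}\label{sec:lifting}

Let $\mathbf e_j$ be the $j$th unit vector. While $\|x\|_\infty<R$, the product rule gives
\[
\frac{d}{dt}x^\alpha=\sum_{\beta}a_{\alpha\beta}(t)x^\beta,\qquad
a_{\alpha\beta}=\sum_{j=1}^d\alpha_jf_{j,\beta-\alpha+\mathbf e_j},
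\]
where a coefficient is zero if its multi-index is zero or has a negative entry. Thus $a_{\alpha\beta}=0$ for $|\beta|<|\alpha|$, and \eqref{eq:C0} gives $\sum_{|\beta|=k}|a_{\alpha\beta}|\le|\alpha|C_0R^{|\alpha|-k}$ for $k\ge|\alpha|$. Summing a geometric series,
\begin{equation}\label{eq:row}
\sum_{|\beta|\ge n}|a_{\alpha\beta}(t)|\,(Rr)^{|\beta|}\le|\alpha|\,C_0R^{|\alpha|}\frac{r^n}{1-r},\qquad n\ge|\alpha|,\quad 0<r<1.
\end{equation}
This is the only estimate on the vector field that is needed.

Fix $N\ge1$. Let $l(x)=(x^\alpha)_{1\le|\alpha|\le N}$, with $x_1,\dots,x_d$ listed first, and let $A=(a_{\alpha\beta})_{1\le|\alpha|,|\beta|\le N}$. Then
\begin{equation}\label{eq:lift}
\frac{d}{dt}l(x)=A(t)l(x)+\eta(t),\qquad \eta_\alpha=\sum_{|\beta|>N}a_{\alpha\beta}x^\beta .
\end{equation}

Given measured trajectories $\gamma_1,\dots,\gamma_m$ of \eqref{eq:system} on $[0,T]$, let $\Gamma$ be the matrix with columns $l(\gamma_i)$, and let $I_\Gamma=\int_0^T\Gamma(s)\,ds$. The model identified in \cite{abudia} is
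\begin{equation}\label{eq:model}
\dot{\hat z}=\hat A\hat z,\qquad \hat z(0)=l(x(0)),
\end{equation}
where, with $\dagger$ denoting the pseudo-inverse,
\begin{equation}\label{eq:ls}
\hat A=(\Gamma(T)-\Gamma(0))I_\Gamma^\dagger .
\end{equation}
The prediction of $x$ is the vector $\hat z|_d$ of the first $d$ entries of $\hat z$.

\section{Error Analysis}\label{sec:error}

\begin{assumption}\label{as:3}
There are $\tau^*>0$ and $0<M<R$ such that $\|x(t)\|_\infty\le M$ for all $t\in[0,\tau^*]$.
\end{assumption}

In \cite{abudia}, this bound on $x$ is imposed in Algorithm 1, and Assumption 3 there requires $M<R/e$.

The map $r\mapsto re^{1-r}$ is an increasing bijection of $(0,1]$, with positive derivative on $(0,1)$. Let $r_*\in(0,1)$ solve $r_*e^{1-r_*}=e^{-C_0\tau^*}$, and set
\begin{equation}\label{eq:mu}
q=\frac MR,\qquad D=\frac{M}{1-q},\qquad
\mu=\frac{q}{r_*}=\frac{Me}{R}\,e^{C_0\tau^*}e^{-r_*}.
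\end{equation}
Under the condition $\tau^*<-\log(Me/R)/C_0$ of \cite[(12)]{abudia}, it follows that $\mu<(Me/R)e^{C_0\tau^*}<1$, as required there.

Let $\|\cdot\|$ denote any $\ell^p$ norm on the lifted space, $1\le p\le\infty$, and the matrix norm it induces. With $\Phi(t,s)$ the transition matrix of $\dot z=A(t)z$, define
\[
\overline A=\max_{0\le s\le\tau^*}\|A(s)-\hat A\|,\qquad
\overline z=\max_{0\le s\le\tau^*}\|\hat z(s)\|,\qquad
\overline B=\max_{0\le s\le t\le\tau^*}\|\Phi(t,s)\|.
\]
For constant $A$, the case written out in \cite{abudia}, $\overline A=\|A-\hat A\|$ and $\overline B=\max_{0\le s\le\tau^*}\|e^{As}\|$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:3}, with $C_0$ as in \eqref{eq:C0}, for every $N\ge1$ and every matrix $\hat A$, in particular \eqref{eq:ls}, the solution of \eqref{eq:model} satisfies
\begin{equation}\label{eq:main}
\big\|x(t)-\hat z|_d(t)\big\|_\infty\le D\mu^N+t\,\overline B\,\overline z\,\overline A,\qquad t\in[0,\tau^*].
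\end{equation}
\end{theorem}

\begin{proof}
Fix $t\in(0,\tau^*]$ and $i\le d$. Let $\lambda(s)$ be the $i$th row of $\Phi(t,s)$, so that $\dot\lambda=-\lambda A$ and $\lambda(t)$ selects the monomial $x_i$. Integrating the derivative of $\lambda\,(l(x)-\hat z)$ and using \eqref{eq:lift} and \eqref{eq:model},
\begin{equation}\label{eq:duhamel}
x_i(t)-\hat z_i(t)=\int_0^t\lambda\eta\,ds+\int_0^t\lambda(A-\hat A)\hat z\,ds .
\end{equation}
The second integral is at most $t\overline B\,\overline z\,\overline A$ in absolute value. In the first, \eqref{eq:row} with $n=N+1$ and $r=q$ gives
\begin{equation}\label{eq:eta}
|\eta_\alpha|\le NC_0Dq^NR^{|\alpha|-1}.
\end{equation}

To estimate $\lambda$, define $r(s)\in[r_*,1]$ on $[0,t]$ by $re^{1-r}=e^{-C_0(t-s)}$. Then $r(t)=1$, and $\dot r=C_0r/(1-r)$ for $s<t$. By \eqref{eq:row} with $n=|\alpha|$, the weights $w_\alpha=(Rr)^{|\alpha|}$ satisfy
\[
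\dot w_\alpha=\frac{|\alpha|C_0}{1-r}\,w_\alpha\ge\sum_\beta|a_{\alpha\beta}|\,w_\beta .
\]
The function $V=\sum_\alpha|\lambda_\alpha|w_\alpha$ is continuous on $[0,t]$ and locally Lipschitz on $[0,t)$. Since $|\dot\lambda_\beta|\le\sum_\alpha|\lambda_\alpha||a_{\alpha\beta}|$, almost everywhere
\[
\dot V\ge\sum_\alpha|\lambda_\alpha|\Big(\dot w_\alpha-\sum_\beta|a_{\alpha\beta}|\,w_\beta\Big)\ge0 ,
\]
with all sums over degrees $1$ to $N$. Hence $V(s)\le V(t)=R$. As $r^{|\alpha|}\ge r^N$, this gives $\sum_\alpha|\lambda_\alpha|R^{|\alpha|-1}\le r^{-N}$. Combining this with \eqref{eq:eta} and $C_0\le\dot r/r$,
\[
\int_0^t|\lambda\eta|\,ds\le Dq^N\int_0^tNr^{-N-1}\dot r\,ds
=Dq^N\big(r(0)^{-N}-1\big)\le D\mu^N. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:B}
The definition printed in \cite{abudia} is $\overline B=\max\{\|e^{A\tau^*}\|,1\}$, but the proof there uses $\overline B$ to bound $\|e^{As}\|$ for all $s\in[0,\tau^*]$. The two definitions agree whenever the maximum is attained at an endpoint. In the infinity norm, this holds for all sufficiently small $\tau^*$. Indeed, $\|e^{As}\|_\infty$ is the maximum of finitely many real analytic functions of $s$, one for each row and choice of signs. On some interval $[0,\tau_0]$, one of these functions dominates the others and is monotone. So, for each $N$, the printed inequality holds for all $\tau^*\le\tau_0$, with $\tau_0$ depending on $A$. Example \ref{ex:B} shows that it can fail on longer horizons.
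\end{remark}

\section{Order Selection}\label{sec:order}

The constants $\overline A$ and $\overline B$ involve the unknown matrix $A$. To select $N$, \cite[(14), (15)]{abudia} estimates them separately, using a further assumption on unmeasured trajectories. Those estimates are not part of \eqref{eq:main} and are not reproduced here. The following consequence of \eqref{eq:eta} serves their purpose and uses only the data, $x(0)$, and the constants $C_0$, $R$, $M$, and $\tau^*$. In this section, all norms are infinity norms.

\begin{corollary}\label{cor:data}
In the setting of Theorem \ref{thm:main}, suppose that $\mathbf f$ does not depend on $t$, that $\|\gamma_i\|\le M$ on $[0,T]$ for all $i$, and that $I_\Gamma$ has full row rank. Let $\hat A$ be given by \eqref{eq:ls}, and set
\[
\kappa=mTNC_0Dq^N\max\{1,R^{N-1}\}\,\|I_\Gamma^\dagger\|,\qquad
b=\max_{0\le s\le\tau^*}\|e^{\hat As}\|.
\]
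Then $\overline A\le\kappa$ and $\overline B\le be^{b\kappa\tau^*}$. Consequently, the prediction error on $[0,\tau^*]$ is at most
\[
\Theta(N)=D\mu^N+\tau^*be^{b\kappa\tau^*}\,\overline z\,\kappa .
\]
\end{corollary}

\begin{proof}
Integrating \eqref{eq:lift} along each $\gamma_i$ gives $\Gamma(T)-\Gamma(0)=AI_\Gamma+E$, where the $m$ columns of $E$ are the integrals of the corresponding residuals $\eta$. Since $I_\Gamma I_\Gamma^\dagger$ is the identity, $\hat A-A=EI_\Gamma^\dagger$, and \eqref{eq:eta} gives $\overline A\le\kappa$. The bound on $\overline B$ follows from Gr\"onwall's inequality applied to
\[
e^{As}=e^{\hat As}+\int_0^se^{\hat A(s-u)}(A-\hat A)e^{Au}\,du. \qedhere
\]
\end{proof}

A prescribed tolerance $\Delta$ is therefore certified by any order $N$ for which $I_\Gamma$ has full row rank and $\Theta(N)\le\Delta$. The search in \cite[Algorithm 1]{abudia} can be run with this $\Theta$.

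\section{Examples}\label{sec:examples}

The following examples show that neither correction can be dropped. Both use $N=1$ and the least-squares matrix \eqref{eq:ls}. In both, $I_\Gamma$ and $I=\int_0^Te^{As}\Gamma(0)\,ds$ are square and invertible, so Assumption 4 of \cite{abudia}, a bound on $\|(I^TI)^{-1}\|$, is satisfied. The failures occur for every $\mu\le(Me/R)e^{C_0\tau^*}$.

\begin{example}[The endpoint formula for $\overline B$]\label{ex:B}
Take
\[
\dot x_1=10x_2,\qquad \dot x_2=-x_1/10+x_3^2,\qquad \dot x_3=0,
\]
with $R=1$, $C=C_0=11$, $T=5\pi/2$, and $\tau^*=2\pi$. For small $h>0$, let the data be the solutions
\[
\gamma_1(t)=h\big(10(\sin t-\cos t),\ \sin t+\cos t,\ 0\big),\qquad
\gamma_{2,3}(t)=(10h^2,\,0,\,\pm h).
\]
They are bounded by $M=15h$, and $(Me/R)e^{C_0\tau^*}<1$ for small $h$. The matrix $A=10\mathbf e_1\mathbf e_2^T-\frac1{10}\mathbf e_2\mathbf e_1^T$ has eigenvalues $0$ and $\pm\mathrm i$. Hence $e^{2\pi A}$ is the identity, and the endpoint formula gives $\overline B=1$. The matrices $\Gamma(0)$ and $\int_0^Te^{As}ds$ are invertible, so $I$ is invertible.

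The columns of $I_\Gamma$ are $(0,2h,0)$ and $T(10h^2,0,\pm h)$. Those of $\Gamma(T)-\Gamma(0)$ are $(20h,0,0)$, $0$, and $0$. Therefore $\hat A=10\mathbf e_1\mathbf e_2^T$ and $\overline A=1/10$. For $x=\gamma_1$, the prediction is $\hat z(t)=h(10(t-1),1,0)$, so $\overline z<54h$ in every $\ell^p$ norm. At $t=2\pi$, the error is $20\pi h>62h$, while the printed bound is less than $34h+O(h^2)$. The printed inequality fails for small $h$.
\end{example}

\begin{example}[An arbitrary $C_0\le C/R$]\label{ex:C}
The only restriction printed in \cite{abudia} is $C_0\le C/R$, and the simulation there uses $C_0=0.001$. Take this value for $\dot x=-x^2$, with $C=R=1$, $M=x(0)=0.1$, and $T=\tau^*=10$. Then $(Me/R)e^{C_0\tau^*}<0.275$ and $D\mu<0.031$. Let the data be one trajectory $\gamma$ with $\gamma(0)=h\in(0,0.1]$. Here $A=0$, $I=Th$, and
\[
\hat A=-\int_0^T\gamma^2\,ds\Big/\int_0^T\gamma\,ds\in[-h,0].
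\]
Thus $\overline B=1$, $\overline z=0.1$, and the printed bound is less than $0.031+h$. Since $x(10)=0.05$ and $\hat z(10)\to0.1$ as $h\to0$, the inequality fails for small $h$.
\end{example}

\section{Discussion}\label{sec:discussion}

The proof of Theorem \ref{thm:main} uses \eqref{eq:row} twice, once for the discarded terms and once for the retained ones. The inequality $\dot V\ge0$ replaces the block transition estimates, the induction over degrees, and Stirling's formula. The model-based trajectory that \cite{abudia} places between $x$ and $\hat z$ is never introduced, and time dependence requires no extra work. For constant $A$, the choice $\hat A=A$ gives the truncation estimate that \cite{abudia} quotes from \cite{amini21}.

The proof also explains the threshold $R/e$. The radius $\rho=Rr$ solves the majorant equation $\dot\rho=C_0\rho/(1-\rho/R)$, and the factor $e$ in the earlier bound corresponds to replacing $e^{1-r_*}$ by $e$ in \eqref{eq:mu}. Without this replacement, $\mu<1$ exactly when $q<r_*$, that is, when
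\[
C_0\tau^*<\log\frac RM-1+\frac MR .
\]
The right side is positive for every $M<R$, and it exceeds the limit in \cite[(12)]{abudia} by $M/R$. For the values $M=1.5$ and $R=4.1$ used there, the limit on $C_0\tau^*$ grows from about $0.0055$ to about $0.37$.

Other estimates retain information that \eqref{eq:main} does not. The block argument yields an additional prefactor $N^{-3/2}$ with the larger base (cf.\ \cite[Theorem 2.1]{chen}), and the polynomial bounds of \cite{forets,boreale} benefit from contraction in the linear part. Neither refinement appears in the theorem of \cite{abudia}.

\section{Conclusion and Future Work}\label{sec:conclusion}

Under Assumptions \ref{as:1}--\ref{as:3}, and with $\overline B$ and $C_0$ corrected as above, the error bound for identification by Carleman lifting follows from the monotonicity of a weighted norm of one adjoint solution. The proof includes the truncation estimate and requires only $M<R$. A natural next step is to let the radius follow a majorant that reflects dissipation, with the aim of obtaining equally short proofs on long horizons.

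\end{document}
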